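# A short proof of the theorem on determining orders of monotone systems

Claude

*Autonomous unpublished manuscript*

UDC 519.237.8

The Zaks–Muchnik theorem on determining orders is reproved for an arbitrary monotone system on a finite set, at all levels and for all determining orders. One known chain of inequalities is applied once. Semilattice properties, case analysis, and argument by contradiction are not needed. The exactness of the algorithm that finds all the minimal cores follows from the same chain. The proof is compared with earlier proofs.

## 1. Introduction

An incomplete classification extracts well-separated classes from a finite set and leaves the other objects unassigned. Zaks and Muchnik [1] took as classes the minimal cores of a monotone system, a notion going back to Mullat [2]. Their main structural result [1, Theorem 4] states that a single "determining" order of the objects reveals, at every attainable level of isolation, the least set that contains the first object and reaches that level. The exactness of their classification algorithm [1, Theorem 6] is a consequence. Their proof first establishes that these least sets exist and are nested, and then identifies them by three separate arguments. Later proofs of the corresponding facts about deletion procedures compare two runs [3], or construct the extremal sets in advance and follow the procedure from one to the next [4].

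In this paper, both theorems are obtained from one observation: every proper subset containing the first object contains a distinguished initial segment of the order that is at least as isolated. The existence, the nesting, and the identification of the least sets then follow together.

The underlying inequality is not new. It occurs in [1], and Kempner, Mirkin, and Muchnik [5] stated it separately for greedy orders (see also [6, Theorem 8.1] and [7, Theorem 4.1]). Our contribution is to remove the other steps from the proof of the structural theorem. For the algorithmic consequence alone, the argument of [5, 6] is already about as short as ours, and we claim no substantial simplification of it.

## 2. Statement of the problem

Let $W$ be a set of $N\ge 2$ objects and $\mathrm P$ the family of its nonempty proper subsets. The symbol $\subset$ denotes strict inclusion. A real number $\pi(j,H)$ is given for each $H\in\mathrm P$ and $j\in W\setminus H$, and

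$$\pi(j,H)\le \pi(j,G)\qquad \text{for } G,H\in \mathrm P,\quad G\subseteq H,\quad j\notin H. \tag{1}$$

This is our only assumption on $\pi$. It follows from the monotonicity condition of [1] by deleting the elements of $H\setminus G$ one at a time. The isolation of $H\in\mathrm P$ is

$$F(H)=\min_{j\in W\setminus H}\pi(j,H). \tag{2}$$

**Definition.** A *core* of the monotone system $\langle W,\pi,F\rangle$ is a maximizer of $F$ on $\mathrm P$. A core is *minimal* if it contains no other core.

For an object $i$ and a real number $u$, put

$$\mathrm P^i=\{H\in\mathrm P: i\in H\},\qquad \mathrm L^i(u)=\{H\in\mathrm P^i: F(H)\ge u\}.$$

A *zero* of $\mathrm L^i(u)$ is a member contained in every member. We do not assume that zeros exist. The nonempty families $\mathrm L^i(u)$ are exactly the families denoted by $\mathrm L^i_s$ in [1], and their distinct zeros form what is there called the maximum chain.

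The problem is to identify these zeros and to find all the minimal cores.

## 3. Determining orders and the chain of zeros

Let $J^i=\langle j_1=i,j_2,\dots,j_N\rangle$ be an order on $W$, with initial segments $H_k=\{j_1,\dots,j_k\}$.

**Definition** [1]. The order $J^i$ is *determining* if it has initial segments

$$\{i\}=\Gamma^i_1\subset\dots\subset\Gamma^i_p\subset\Gamma^i_{p+1}=W$$

such that

$$F(\Gamma^i_1)<\dots<F(\Gamma^i_p), \tag{3}$$

$$\pi(j_{k+1},H_k)\le F(\Gamma^i_d)\qquad\text{whenever } j_{k+1}\in\Gamma^i_{d+1}\setminus\Gamma^i_d,\quad 1\le d\le p. \tag{4}$$

We write $\overline\Gamma^i=\langle\Gamma^i_1,\dots,\Gamma^i_p\rangle$, where $p$ may depend on $i$. The extra set $\Gamma^i_{p+1}=W$ serves only to combine conditions (14) and (15) of [1] into (4).

**Algorithm 1** [1].

Step 0. Put $j_1=i$.

Step $k$ $(k=1,\dots,N-1)$. Choose as $j_{k+1}$ any $j\notin H_k$ that minimizes $\pi(j,H_k)$. Mark $H_k$ if $k=1$ or if this minimum exceeds the minima found at all earlier steps.

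**Theorem 1** ([1, Theorem 3]). *Algorithm 1 produces a determining order, with the marked sets as $\overline\Gamma^i$.*

All proofs are given in the Appendix. The next theorem is the main one. It applies to every determining order, including those that Algorithm 1 cannot produce.

**Theorem 2** ([1, Theorem 4]). *Let (1) hold and let $J^i$ be any determining order. Every nonempty family $\mathrm L^i(u)$ has a zero, namely the first term of $\overline\Gamma^i$ on which $F\ge u$. The distinct zeros, listed by decreasing level, are exactly*

$$\Gamma^i_p\supset\dots\supset\Gamma^i_1 .$$

**Corollary 1.** *All determining orders that begin with $i$ have the same sequence $\overline\Gamma^i$.*

**Corollary 2.** *The set $\Gamma^i_p$ is the only inclusion-minimal maximizer of $F$ on $\mathrm P^i$.*

Let us compare the proof with its predecessors. In [1], the existence of zeros is derived from the quasiconcavity of $F$, which makes the level families closed under intersection. It is then shown in turn that each $\Gamma^i_d$ is a zero, that no value on $\mathrm P^i$ exceeds $F(\Gamma^i_p)$ (in two cases), and that each zero is some $\Gamma^i_d$ (by contradiction). These arguments fix a term $\Gamma^i_d$ and examine the position of a set $H$ relative to it. In our proof the set $H$ selects the term, so the cases do not arise and closure under intersection is never used.

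Under the substitution $H\mapsto W\setminus H$, determining orders become the removal sequences of Eppstein [4]. He treats the top level by closure under union and an invariant of the procedure [4, Theorem 1]. The other levels are treated by an operation that passes from one extremal set to the next [4, proof of Lemma 8]. Batagelj and Zaveršnik [3, Theorem 2.1 and Corollary 2.2] fix a level, compare two deletion sequences, and then deduce nesting. None of these steps is needed here. The nested extremal sets of greedy orders were also studied by Mirkin and Muchnik [8]; we have not compared our proof with theirs.

## 4. Finding the minimal cores

**Algorithm 2** [1].

Step 1. For each $i\in W$, construct a determining order $J^i$, for instance by Algorithm 1. Let $H_i^*$ be the last term of $\overline\Gamma^i$.

Step 2. Of the sets $H_i^*$, keep those with the largest value of $F$.

Step 3. Discard repetitions, and discard each set that strictly contains another set kept in Step 2.

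**Theorem 3** (cf. [1, Theorem 6]). *Let (1) hold. For any choice of determining orders, Algorithm 2 returns exactly the minimal cores of $\langle W,\pi,F\rangle$. These cores are pairwise disjoint.*

That every minimal core is found is shown essentially as in [5, 6], with determining orders in place of greedy ones. Disjointness, which is derived from quasiconcavity in [1, 6], needs no separate argument here.

**Remark.** Step 3 cannot be omitted. Take $W=\{1,2,3\}$, with $\pi(j,H)=1$ if $j>\max H$ and $\pi(j,H)=0$ otherwise. Condition (1) holds, the cores are $\{1\}$ and $\{1,2\}$, and the nonminimal core $H_2^*=\{1,2\}$ survives Step 2. The example also shows that a core need not be a union of minimal cores, contrary to Theorem 8.3 in the arXiv version of [6].

## APPENDIX

**Proof of Theorem 1.** The choice of $j_{k+1}$ gives $\pi(j_{k+1},H_k)=F(H_k)$. Thus the marked sets are those at which the sequence $F(H_1),\dots,F(H_{N-1})$ sets a new record. The records increase strictly, which is (3). No term exceeds the latest record set at or before it, which is (4). ∎

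**Proof of Theorem 2.** We use the following lemma.

LEMMA. *Every $H\in\mathrm P^i$ contains a term $\Gamma^i_d$ of $\overline\Gamma^i$ with $F(\Gamma^i_d)\ge F(H)$.*

*Proof of Lemma.* Let $j_{k+1}$ be the first element of $J^i$ outside $H$. Since $j_{k+1}\ne i$, it lies in $\Gamma^i_{d+1}\setminus\Gamma^i_d$ for some $d\le p$. Then $\Gamma^i_d\subseteq H_k\subseteq H$, and (2), (1), and (4) give, in this order,

$$F(H)\le\pi(j_{k+1},H)\le\pi(j_{k+1},H_k)\le F(\Gamma^i_d).\qquad ∎$$

By the lemma, every member of $\mathrm L^i(u)$ contains a term of $\overline\Gamma^i$ that belongs to $\mathrm L^i(u)$, and hence contains the first such term. That term is therefore the zero. By (3), each $\Gamma^i_d$ is the first such term for $u=F(\Gamma^i_d)$. ∎

Corollary 1 holds because zeros are defined without reference to an order. For Corollary 2, let $u$ be the maximum of $F$ on $\mathrm P^i$. By (3), no term other than $\Gamma^i_p$ can belong to $\mathrm L^i(u)$, so $\Gamma^i_p$ is its zero.

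**Proof of Theorem 3.** Let $K$ be a minimal core and let $i\in K$. By the lemma, $K$ contains a term of $\overline\Gamma^i$ that is also a core. This term equals $K$ by minimality, and it is the last term by (3). Hence

$$K=H_i^*\qquad\text{for every } i\in K.$$

So two minimal cores with a common element coincide, and Step 1 lists every minimal core. Step 2 therefore keeps only cores, including all the minimal ones. Since every core contains a minimal core, Step 3 leaves exactly the minimal cores. ∎

## LITERATURE CITED

1. Yu. M. Zaks and I. B. Muchnik, "Incomplete classifications of a finite set of objects using monotone systems," *Automation and Remote Control*, 50, 553–560 (1989).
2. J. E. Mullat, "Extremal subsystems of monotonic systems. I," *Automation and Remote Control*, 37, 758–766 (1976).
3. V. Batagelj and M. Zaveršnik, "Generalized cores," arXiv:cs/0202039 (2002).
4. D. Eppstein, "Decremental greedy polygons and polyhedra without sharp angles," arXiv:2507.04538 (2025).
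5. Y. Kempner, B. Mirkin, and I. Muchnik, "Monotone linkage clustering and quasi-concave set functions," *Applied Mathematics Letters*, 10, No. 4, 19–24 (1997).
6. P. Vepakomma and Y. Kempner, "Combinatorics of distance covariance: inclusion-minimal maximizers of quasi-concave set functions for diverse variable selection," arXiv:1702.05340 (2017).
7. Y. Kempner and V. E. Levit, "Correspondence between two antimatroid algorithmic characterizations," *Electronic Journal of Combinatorics*, 10, R44 (2003); theorem numbering as in arXiv:math/0307013.
8. B. Mirkin and I. Muchnik, "Layered clusters of tightness set functions," *Applied Mathematics Letters*, 15, 147–151 (2002).
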